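# The Price of Publishing Iterates: Private SGD Inherits the Logarithm of Continual Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix mechanisms train a model in one pass, without sampling or shuffling, and publish every iterate. Their guarantees contain the logarithmic factor that private prefix sums require. It has been unclear whether learning requires it too, since only the final model has to be accurate. We prove that it does. Let $\tau=\sqrt d/(\sqrt\rho\,n)$ be the optimal privacy term for stochastic convex optimization under $\rho$-zCDP. In high dimension, taking one gradient per example at a published point forces excess risk $\Omega(\tau\log n)$, even for smooth convex losses and i.i.d. data. The bound holds for every Gaussian matrix mechanism followed by any optimizer. When cohorts have polynomial average size, it holds for every private algorithm, whatever its noise or secret state. It is tight up to a factor $\sqrt{\log n}$.

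## 1 Introduction and background

In federated learning, a server publishes a model, collects gradients at that model from a cohort of users, and repeats. Privacy must cover the whole sequence of models. Denisov et al. [1], building on DP-FTRL [2], achieve this by writing the optimizer as a linear operator on the gradients $G$, factoring it as $BC$, and releasing

$$\Theta=B(CG+Z) \tag{1}$$

with Gaussian $Z$. They ask which operators should be factorized for SGD, and whether the approach extends to nonlinear optimizers such as AdaGrad.

Behind both questions is a more basic one: can some choice of optimizer and noise make this way of training statistically optimal? With $n$ examples in dimension $d$, the benchmark for convex Lipschitz losses under $\rho$-zCDP is [3, 4]

$$\frac1{\sqrt n}+\tau,\qquad \tau=\frac{\sqrt d}{\sqrt\rho\,n}.$$

Releasing all prefix sums costs a factor $\Theta(\log n)$ more than releasing one sum [7]. This does not give a lower bound for learning. A learner chooses its own queries, need not compute prefix sums, and may publish poor intermediate models.

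**Prior approaches.** For smooth losses, Feldman, Koren and Talwar [4] attain the optimal rate in one pass with one gradient per example, but they keep the intermediate iterates secret. With published iterates, the guarantee of DP-FTRL is of order $\sqrt\tau$ up to logarithms [2]. Choquette-Choo, Ganesh and Thakurta [5, §2.2] record as unknown whether it can be optimal. Both [5] and [6] come within logarithmic factors of the optimum by using two gradients per example.

Jain et al. [8] separate batch from continual release for problems that require accuracy at every time. Menart and Nikolov [9] study lower bounds on gradient complexity. Their nonsmooth bound concerns oracles that privatize each minibatch separately, and their smooth bound is consistent with an optimal single-pass algorithm.

**Contributions.** Fix $\rho\le1$ and $\gamma>0$, and let $n^{1+\gamma}\le d\le n^{2-\gamma}$. In this range the privacy term dominates $1/\sqrt n$ and still tends to zero.

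We show that every single-pass algorithm with one gradient per example, published iterates and at most $n^{1-\gamma}$ rounds has excess risk $\Omega(\tau\log n)$ on smooth convex losses (Theorem 4.1). Since [4] achieves $O(\tau)$, publishing the iterates has a statistical cost. For Gaussian matrix mechanisms the bound holds with any number of rounds and any nonlinear optimizer. Without amplification, such mechanisms need $\Omega(\log^2n)$ epochs to reach the optimal rate (Theorem 4.2).

The proof has two parts. First, on a randomly rotated problem, the trajectory of any private algorithm has the form (1), with a random encoder $C$ whose size is controlled by privacy. Second, no trajectory with such an encoder is accurate. This part combines a Schur decomposition with an estimate for the zeros of a residual polynomial.

Residual polynomials go back to lower bounds for linear systems [10], and rotation invariance has been used to reduce general algorithms to Krylov methods [11]. We use privacy through mutual information, as in [12, 13]. Our estimate for zeros is modeled on Carleman's formula and Bode's gain–phase relation.

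**Notation and conventions.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_H^2=x^\top Hx$. The quantity $\|C\|_{(J)}$ is the Euclidean norm of the $J$ largest singular values of $C$, so $\|C\|\le\|C\|_{(J)}\le\min\{\|C\|_F,\sqrt J\|C\|\}$. The symbol $\lesssim$ hides absolute constants. The parameter $K$ always exceeds a sufficiently large absolute constant. Proofs appear in the appendices.

## 2 Private algorithms as matrix mechanisms

Let $\mathcal L$ be the class of convex, 2-Lipschitz, 1-smooth functions on $\mathbb R^d$. We identify an example with its loss $f_i\in\mathcal L$.

**Definition 2.1.** A *$T$-round single-pass algorithm* uses a partition of $[n]$, fixed in advance, into nonempty cohorts $I_1,\dots,I_T$. In round $s$ it publishes $\theta_s$ and then receives $g_i=\nabla f_i(\theta_s)$ for all $i\in I_s$. Finally it publishes an output $\theta_{T+1}$. It may keep arbitrary secret state and randomness. It is *$\rho$-private* if the sequence $(\theta_1,\dots,\theta_{T+1})$ is $\rho$-zCDP under replacement of one loss.

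We use only one consequence of zCDP: the KL divergence between the output laws on neighboring inputs is at most $\rho$. Write $b_s=|I_s|$ and $D=\operatorname{diag}(b_1,\dots,b_T)$.

The *symmetrization* of an algorithm draws a uniformly random orthogonal matrix $O$, runs the algorithm on the losses $f_i(O\,\cdot)$, and multiplies the published points by $O$. This preserves privacy. If the symmetrization fails on an instance with probability at least $1/2$, then the original algorithm does so on some rotation of that instance.

**The hard instance.** Let $d\ge K^5$ and $0<a\le K^{-2}$. Put $J=\lceil K^4\rceil$ and $w_j=j/J$. Split $\mathbb R^d$ into orthogonal subspaces $V_1,\dots,V_J$ of dimensions
$$d_j\ge \frac{d}{2j\log J}.$$
Let $\Pi_j$ be the projection onto $V_j$, fix a unit vector $e_j\in V_j$, and set $H=\sum_jw_j\Pi_j$. Each dyadic range of eigenvalues of $H$ then occupies an $\Omega(1/\log K)$ fraction of the dimensions.

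Let $w_*=400/K^2$, and let $\omega$ be the harmonic measure at $0$ of $\mathbb C\setminus[w_*,\infty)$. It is a probability measure on $[w_*,\infty)$. Define
$$\omega_j=\omega\big((w_{j-1},w_j]\big),\qquad y_j=\sqrt{(\omega_j+1/J)/2},\qquad\theta^\star=\sum_jy_je_j,$$
so that $\|\theta^\star\|\le1$. The population loss is
$$F(\theta)=a\sqrt{1+K^2\|\theta-\theta^\star\|_H^2}.$$
It is convex, $aK$-Lipschitz and $aK^2$-smooth, with minimizer $\theta^\star$. The examples are $f_i=F+\langle\xi_i,\cdot\rangle\in\mathcal L$, where the $\xi_i$ are independent uniform unit vectors.

**Definition 2.2.** Let $\Theta$ have rows $\theta_1,\dots,\theta_{T+1}$, and let $G$ have rows $\nabla F(\theta_1),\dots,\nabla F(\theta_T)$. A *factorization* of this trajectory is a triple $(B,C,\Phi)$ such that
$$\Theta=B\,(CD^{1/2}G+\Phi^\top)$$
and $\Gamma=BCD^{1/2}$ satisfies $\Gamma_{ts}=0$ for $s\ge t$. The noise matrix $\Phi$ is *well spread* if, for all $j$, all vectors $\nu$ and all scalars $y$,
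$$\|\Pi_j\Phi\nu-ye_j\|^2\ \ge\ \tfrac14\Big(\tfrac{d_j}d\|\nu\|^2+y^2\Big). \tag{2}$$

**Theorem 2.1.** *Let $\rho\le1$ and $K^5\le\min\{\rho d/n,\ \rho n/T\}$. Run the symmetrization of any $\rho$-private $T$-round single-pass algorithm on the hard instance. With probability at least $1/2$, its trajectory has a factorization with $\Phi$ well spread and*
$$\|C\|_{(J)}^2\lesssim\rho n/d.$$

A Gaussian matrix mechanism with the same privacy satisfies the same bound, once its noise vectors are normalized. The difference is that here $B$ and $C$ may depend on the entire run.

## 3 Lower bounds for factorized trajectories

The next theorem is deterministic, so that dependence does no harm.

**Theorem 3.1.** *For every $A>0$ there are $c_0,K_0>0$ with the following property. Let $K\ge K_0$, $0<\tau\le K^{-5}$ and $a=c_0\tau\log K$, and write $n=\sum_sb_s$. If a trajectory has a factorization with $\Phi$ well spread and $\|C\|_{(J)}\le A/(\tau\sqrt n)$, then*
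$$F(\theta_{T+1})-F(\theta^\star)>a.$$

In the eigenspace of $H$ with eigenvalue $w$, the trajectory multiplies the initial error by a polynomial $q(w)$ with $q(0)=1$. Accuracy forces $q$ to be small on average over $[w_*,1]$. We show that the zeros of $1+\eta(q-1)$, for tiny $\eta$, act as resonances of the optimizer. Each zero $\zeta$ uses up a share of the encoder's norm that is at least proportional to $\delta(\zeta)^{-1/2}$, where
$$\delta(\zeta)=\big|\zeta-|\zeta|\big|.$$
The following lemma bounds the total from below.

**Lemma 3.2.** *Let $\Omega\subset\mathbb C$ be the set of points within distance $1/J$ of $[0,1]$. Let $q$ be a polynomial such that*
$$q(0)=1,\qquad |q-1|\le K^8\ \text{ on }\Omega,\qquad\int_{[w_*,1]}|q|\,d\omega\le\tfrac12.$$
*Then there is $\eta\in\mathbb C$ with $|\eta|=K^{-10}$ for which the zeros of $1+\eta(q-1)$, counted with multiplicity, satisfy*
$$\sum_{|\zeta|<1/3}\delta(\zeta)^{-1/2}\ \gtrsim\ K\log^{3/2}K.$$

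Informally, zeros must occur on each of $\Theta(\log K)$ scales, which accounts for $K\log K$. The remaining factor appears because zeros at a large angle from the real axis force additional zeros on every larger scale. The cheapest configuration has angles of order $1/\log K$.

## 4 The price of published iterates for SGD

Combining the two previous sections gives the main result. Below, $c$ and $L_0$ are positive absolute constants.

**Theorem 4.1.** *Let $\rho\le1$ and $\tau=\sqrt d/(\sqrt\rho\,n)$, and suppose that*
$$L=\min\Big\{\frac1\tau,\ \frac{\rho d}n,\ \frac{\rho n}T\Big\}\ge L_0.$$
*For every $\rho$-private $T$-round single-pass algorithm there is a distribution on $\mathcal L$, with population minimizer in the unit ball, on which the excess risk of the output is at least $c\,\tau\log L$ with probability at least $1/2$.*

For Gaussian mechanisms no condition on the number of rounds is needed.

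**Theorem 4.2.** *Fix $C_0\in\mathbb R^{m\times n}$ and $\sigma>0$. Suppose an optimizer makes $n$ adaptive gradient queries, whose answers form the rows of $G$. It sees only the rows of $C_0G+\sigma Z$, where $Z$ is standard Gaussian, and it sees each row once the gradients in that row have been queried. Let $\tau>0$ satisfy*
$$\|C_0\|_F\le\frac{\sigma\sqrt d}{\tau\sqrt n},\qquad L=\min\Big\{\frac1\tau,\ \frac d{n+m}\Big\}\ge L_0.$$
*Then there is $F\in\mathcal L$, minimized in the unit ball, such that when every example equals $F$, the excess risk is at least $c\,\tau\log L$ with probability at least $1/2$.*

Single-pass $\rho$-zCDP with clipping norm $2$ gives $\|C_0\|_F^2\le n\rho\sigma^2$, so Theorem 4.2 applies with $\tau=\sqrt d/(\sqrt\rho\,n)$. Gaussian factorizations of full-rank lower-triangular operators can be taken lower triangular [1, Proposition 2.2]. The theorem therefore covers Algorithm 1 of [1] for every operator and factorization. It also covers AdaGrad, Adam and any other post-processing.

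Now suppose that $n_0$ examples each participate $k$ times on a fixed schedule, so that $n=kn_0$. Giving the contributions of one example independent random signs shows that its squared sensitivity is at least the sum of its squared column norms. Hence $\|C_0\|_F^2\le n_0\rho\sigma^2$, and the lower bound becomes
$$c\,\frac{\sqrt d}{\sqrt\rho\,n_0}\cdot\frac{\log L}{\sqrt k}.$$
When the privacy term dominates, the optimal rate therefore requires $k\gtrsim\log^2L$ epochs.

We include the following upper bound only to calibrate these results.

**Proposition 4.3.** *Let $T\ge2$ be a power of two dividing $n$, and let $\tau=\sqrt d/(\sqrt\rho\,n)$. There is a $\rho$-private $T$-round single-pass Gaussian matrix mechanism whose expected excess risk, relative to any point of the unit ball and for any distribution on $\mathcal L$, is $O(T^{-1/2}+\tau\log^{3/2}T)$.*

Take $T\approx\tau^{-2}$, discarding leftover examples. In the range of parameters stated in the introduction, the minimax risk lies between constant multiples of $\tau\log n$ and $\tau\log^{3/2}n$.

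## 5 Conclusions

The logarithm in private prefix sums is also a cost of single-pass learning with published iterates. A better operator, factorization or optimizer cannot remove it. With large cohorts, neither can non-Gaussian noise or secret server state.

Two gaps remain. The upper and lower bounds differ by $\sqrt{\log n}$. Also, for cohorts of bounded size, our lower bound covers only Gaussian matrix mechanisms. Algorithms that keep the participation schedule secret, or that privatize differences of two gradients of one example as in [5, 6], lie outside our model.

## A Proofs for Section 2

**Lemma A.1.** *Let $\Phi$ have $m\le3d/K^5$ independent uniform unit columns. With probability at least $0.99$, $\Phi$ is well spread and $\|\Phi^\top\Phi-I\|\lesssim\sqrt{m/d}$.*

*Proof.* The second claim is the standard bound for independent subgaussian columns [14].

For the first, obtain $\Phi$ by normalizing the columns of a standard Gaussian matrix $\Phi_0$. With probability $1-o(1)$ as $K\to\infty$, all column norms of $\Phi_0$ lie in $[0.99\sqrt d,1.01\sqrt d]$. We have $d_j/m\gtrsim K/\log K$. So, except with probability $e^{-\Omega(d_j)}$, the projection of $\Phi_0$ onto $V_j\cap e_j^\perp$ has least singular value at least $0.9\sqrt{d_j}$, and $\|\Phi_0^\top e_j\|\le0.1\sqrt{d_j}$ [14]. A union bound covers all $j$.

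Write $r^2=(d_j/d)\|\nu\|^2$. The left side of (2) is then at least $0.79r^2+(y-\epsilon)^2$ for some $|\epsilon|\le0.11r$. Since $(y-\epsilon)^2\ge y^2/2-\epsilon^2$, inequality (2) follows. ∎

### Proof of Theorem 2.1

**Step 1: a factorization.** The original algorithm interacts with $O$ only through products: its points are multiplied by $O$, and the gradients by $O^\top$. Reveal $O$ one product at a time. Given the data, the algorithm's coins and the earlier products, $O$ is uniform among the orthogonal matrices consistent with those products.

Let $E_t$ be the span of the points and gradients preceding $\theta_t$. It follows that the component of $\theta_t$ in $E_t^\perp$ has a uniformly random direction. We may generate this direction by projecting a fresh uniform unit vector $z_t$ onto $E_t^\perp$. Then $\theta_t\in E_t+\operatorname{span}(z_t)$. By induction, $\theta_t$ is a linear combination of $z_1,\dots,z_t$ and the gradients of earlier cohorts. The $z_t$ are independent of each other and of the $\xi_i$.

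Put $\Xi=[\xi_1,\dots,\xi_n]$, $Z=[z_1,\dots,z_{T+1}]$ and $\Phi=[\Xi,Z]$. Let row $B_t$ of $B$ hold the coefficients of this linear combination. Since $g_i=\nabla F(\theta_s)+\xi_i$ for $i\in I_s$,
$$\theta_t=\Phi B_t^\top+\sum_{s<t}\Gamma_{ts}\nabla F(\theta_s),\qquad\Gamma_{ts}=\sum_{i\in I_s}B_{ti}.$$

Let $Q$ be the $(n+T+1)\times T$ matrix with orthonormal columns $\mathbf 1_{I_s}/\sqrt{b_s}$. Let $P$ be the orthogonal projection onto the row space of $B$, and set $C=PQ$. Then $\Gamma=BQD^{1/2}=BCD^{1/2}$, so $(B,C,\Phi)$ is a factorization.

Lemma A.1 applies because $n+T+1\le3n\le3d/K^5$. On its event, $\Phi$ is well spread, $\|\Phi\|\le2$, and $\Delta=\Phi^\top\Phi-I$ satisfies $\|\Delta\|\lesssim\sqrt{n/d}$.

**Step 2: the information bound.** By independence of the $\xi_i$ and convexity of KL divergence,
$$I(\Xi;\Theta)\le\sum_iI(\xi_i;\Theta\mid\xi_{-i})\le\rho n.$$
Let $S$ be the span of all the $\theta_t$ and $\nabla F(\theta_s)$, and let $\Pi_S$ be the projection onto it. The subspace $S$ is a function of $\Theta$ and has dimension at most $2T+1$. Consider the two statistics
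$$\|\Pi_S\Xi\|\qquad\text{and}\qquad\|\Pi_S\Phi Q\|_{(J)}.$$

For a fixed subspace $S$, both are 1-Lipschitz functions of $\Xi$ in the Frobenius norm. Each of $\Xi$ and $\Phi Q$ has independent centered columns with subgaussian norm $O(d^{-1/2})$. The standard net bound [14] shows that the two statistics have means $O(\sqrt{n/d})$ and $O(\sqrt{JT/d})$, respectively.

Let $h_S$ be either statistic minus its mean for fixed $S$. Concentration on a product of spheres [15] gives $\mathbb E\exp(c'd\,h_S^2)\le2$ for each fixed $S$, with an absolute $c'>0$. For the actual random $S$, the Donsker–Varadhan inequality therefore gives $c'd\,\mathbb Eh_S^2\le\rho n+\log2$.

By hypothesis $JT\le\rho n\le n$. Markov's inequality now shows that, with probability at least $0.9$,
$$\|\Pi_S\Xi\|\lesssim\sqrt{n/d},\qquad\|\Pi_S\Phi Q\|_{(J)}\lesssim\sqrt{\rho n/d}. \tag{3}$$
The matrix $Z$ is independent of $\Phi Q$, which has rank at most $T$. The net bound, applied conditionally on $\Xi$, gives $\|Z^\top\Phi Q\|\lesssim\|\Phi Q\|\sqrt{T/d}$ with probability at least $0.9$. Assume all these events, which together have probability more than $1/2$.

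**Step 3: the encoder.** Each $\Phi B_t^\top$ lies in $S$, so $\Phi P=\Pi_S\Phi P$. Consequently
$$P=P\Phi^\top\Pi_S\Phi-P\Delta. \tag{4}$$
Let $E$ be the projection onto the first $n$ coordinates. Multiplying (4) on the right by $E$ gives
$$\|PE\|\le2\|\Pi_S\Xi\|+\|\Delta\|\lesssim\sqrt{n/d}.$$
Since $(I-E)Q=0$, we have $\|(I-E)\Delta Q\|=\|Z^\top\Phi Q\|$. Hence
$$\|P\Delta Q\|\le\|PE\|\,\|\Delta\|+\|Z^\top\Phi Q\|\lesssim n/d+\sqrt{T/d}.$$
Finally, multiply (4) on the right by $Q$ and use (3):
$$\|C\|_{(J)}\lesssim\sqrt{\rho n/d}+\sqrt J\big(n/d+\sqrt{T/d}\big)\lesssim\sqrt{\rho n/d}.$$
The last step uses $J\le\rho d/n$ and $J\le\rho n/T$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

Let $\varphi=\log^+\big(K^{-10}|q-1|\big)$. This function is continuous, nonnegative and subharmonic, and it vanishes on $\Omega$.

**Step 1: growth on every scale.** Fix $r\in[1/K,1]$, and consider the disc $|w|<r$ slit along $[w_*,r]$. In this domain, the harmonic measure at $0$ of the circle is $\frac4\pi\arctan\sqrt{w_*/r}$. To see this, move $w_*$ to $0$ by a disc automorphism and take a square root. On the slit, harmonic measure is at most $\omega$, by domain monotonicity.

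The function $\log^+(e|q|)$ is subharmonic, equals $1$ at $0$, and is at most $|q|$. Therefore
$$1\le\frac12+\frac4\pi\sqrt{\frac{w_*}r}\ \max_{|w|=r}\log^+(e|q(w)|).$$
The maximum is thus $\gtrsim K\sqrt r$. Since $K\sqrt r\ge\sqrt K$, which is much larger than $\log K$, we also have $\max_{|w|=r}\varphi\gtrsim K\sqrt r$.

Let $\bar\varphi(r)$ be the mean of $\varphi$ on the circle of radius $r$. The Poisson kernel bound gives $\max_{|w|=r/2}\varphi\le3\bar\varphi(r)$. Hence
$$\bar\varphi(r)\gtrsim K\sqrt r\qquad\text{for }2/K\le r\le1/3. \tag{5}$$

**Step 2: a test function.** On the disc $|w|<1/3$ slit along the nonnegative axis, write $w=\frac13e^{-2t+i\vartheta}$ with $t>0$ and $0<\vartheta<2\pi$. Put $y=\sqrt{1+t}$ and $\alpha=y-1$. Define
$$\psi(w)=e^t\Big(\alpha-\frac{\alpha^3}{16}\sin\frac\vartheta2\Big),$$
and set $\psi=0$ for $|w|\ge1/3$.

For $s>0$ we have $\max_{\alpha\ge0}(\alpha-\alpha^3s/16)\le2/\sqrt s$. Also $\delta(w)=2|w|\sin(\vartheta/2)$ and $e^t=(3|w|)^{-1/2}$. It follows that
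$$\psi(w)\le2\,\delta(w)^{-1/2}. \tag{6}$$

In these coordinates $|w|^2\nabla^2=\frac14\partial_t^2+\partial_\vartheta^2$. The function $e^t\sin(\vartheta/2)$ is harmonic, so
$$|w|^2\nabla^2\psi=\frac{e^t}4\Big[\alpha''+2\alpha'+\alpha-\frac{\sin(\vartheta/2)}{16}\big((\alpha^3)''+2(\alpha^3)'\big)\Big].$$
Because $y\ge1$,
$$\alpha''+2\alpha'+\alpha\ge y-1+\frac3{4y}\ge\frac y2,\qquad(\alpha^3)''+2(\alpha^3)'\le\frac38+3y\le4y.$$
Therefore
$$|w|^2\nabla^2\psi\ge\tfrac1{16}e^t\sqrt{1+t}. \tag{7}$$
On the circle $|w|=1/3$, the function $\psi$ vanishes and has a positive inward derivative. Its distributional Laplacian there is a nonnegative measure.

Multiply $\psi$ by a smooth cutoff that vanishes near $[0,1]$ and equals $1$ at distance at least $1/(2J)$ from $[0,1]$. The result $\tilde\psi$ is continuous and compactly supported, and its Laplacian is a finite signed measure.

**Step 3: counting zeros.** For $|\eta|=K^{-10}$, the polynomial $p_\eta=1+\eta(q-1)$ has no zeros in $\Omega$. Green's identity gives
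$$\sum_{p_\eta(\zeta)=0}\psi(\zeta)=\frac1{2\pi}\int\log|p_\eta|\ \nabla^2\tilde\psi.$$
By Jensen's formula, the average of $\log|p_\eta(w)|$ over the argument of $\eta$ is $\varphi(w)$. This vanishes wherever the cutoff has any effect. Averaging, and using $\varphi\ge0$ together with (7) and (5), we obtain
$$\mathbb E_\eta\sum_\zeta\psi(\zeta)\ \ge\ \frac18\int_0^\infty\bar\varphi\big(\tfrac13e^{-2t}\big)\,e^t\sqrt{1+t}\,dt\ \gtrsim\ K\int_0^{\frac12\log(K/6)}\sqrt{1+t}\,dt\ \gtrsim\ K\log^{3/2}K.$$
Some $\eta$ attains at least the average, and (6) completes the proof. ∎

### B.2 Proof of Theorem 3.1

Implied constants in this proof may depend on $A$, but not on $c_0\le1$. Write $x_t=\theta_t-\theta^\star$. Suppose for contradiction that $F(\theta_{T+1})-F(\theta^\star)\le a$. This means
$$\|x_{T+1}\|_H^2\le3/K^2. \tag{8}$$
The gradients have the form $\nabla F(\theta_s)=\lambda_sHx_s$, with scalars $\lambda_s>0$ satisfying
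$$\lambda_s\|x_s\|_H\le aK. \tag{9}$$

**Step 1: polynomials.** Define row vectors $B_t(w)$ and scalars $q_t(w)$, polynomial in $w$, by
$$B_t(w)=B_t+w\sum_{s<t}\Gamma_{ts}\lambda_sB_s(w),\qquad q_t(w)=1+w\sum_{s<t}\Gamma_{ts}\lambda_sq_s(w).$$
Projecting the factorization onto $V_j$ and using induction on $t$ gives
$$\Pi_jx_t=\Pi_j\Phi B_t(w_j)^\top-y_jq_t(w_j)e_j.$$
Since $w_jd_j/d\ge1/(2J\log J)$, inequality (2) yields
$$\|x_t\|_H^2\ \ge\ \frac1{8J\log J}\sum_j\|B_t(w_j)\|^2+\frac14\sum_jw_jy_j^2\,q_t(w_j)^2. \tag{10}$$

For $s,t\le T$, define
$$M_{ts}=-\sqrt{b_t}\,\lambda_t\Gamma_{ts}/\sqrt{b_s},\qquad u_t=\sqrt{b_t}\,\lambda_t,\qquad v_s=\Gamma_{T+1,s}/\sqrt{b_s}.$$
The matrix $M$ is strictly lower triangular, so $\det(I+wM)=1$ for every $w\in\mathbb C$. Put
$$R(w)=(I+wM)^{-1}M,\qquad u(w)=(I+wM)^{-1}u,\qquad v(w)^\top=v^\top(I+wM)^{-1}.$$

Let $X(w)$ have rows $\sqrt{b_t}\lambda_tB_t(w)$ for $t\le T$, and write $q=q_{T+1}$. The recursions say that $(I+wM)X(w)=X(0)$ and that $u(w)$ has entries $\sqrt{b_t}\lambda_tq_t(w)$. The identity $\Gamma=BCD^{1/2}$ gives $X(0)C=-M$ and $B_{T+1}C=v^\top$. Therefore
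$$R(w)=-X(w)C,\qquad v(w)^\top=B_{T+1}(w)C,$$
$$q(w)=1+w\,v^\top u(w),\qquad q'(w)=v(w)^\top u(w).$$

**Step 2: norm bounds.** Let $\mathbf X$ be the vertical stack of the matrices $J^{-1/2}X(w_j)$. Multiply (10) by $b_t\lambda_t^2$, sum over $t\le T$, and use (9). This gives
$$\|\mathbf X\|_F^2\lesssim na^2K^2\log K,\qquad\sum_jw_jy_j^2\|u(w_j)\|^2\le4na^2K^2.$$
In particular,
$$\beta:=\|\mathbf X\|_F\,\|C\|_{(J)}\lesssim c_0K\log^{3/2}K. \tag{11}$$
Next, (10) at $t=T+1$ and (8) give
$$\|v(w_j)\|^2\lesssim\frac{J\log K}{K^2\tau^2n},\qquad\sum_jw_jy_j^2\,q(w_j)^2\le\frac{12}{K^2}. \tag{12}$$
Writing $\pi_j=\|u(w_j)\|\,\|v(w_j)\|$, we conclude that
$$\sum_jw_jy_j^2\,\pi_j^2\lesssim J\log^3K. \tag{13}$$

**Step 3: $q$ satisfies the hypotheses of Lemma 3.2.** Clearly $q(0)=1$. For large $K$ we have $\|R(w_j)\|\le\sqrt J\beta\le J/4$. Moreover,
$$I+wM=(I+w_jM)\big(I+(w-w_j)R(w_j)\big),$$
and the two factors commute. When $|w-w_j|\le2/J$, the inverse of the second factor has norm at most $2$. On that disc, therefore, $|q'(w)|\le4\pi_j$.

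Since $w_jy_j^2\ge1/(2J^2)$, inequality (13) gives $\pi_j\le K^7$. The discs cover $\Omega$, which is convex, contains $0$, and has diameter at most $2$. Hence $|q-1|\le8K^7\le K^8$ on $\Omega$.

We also have $w_jy_j^2\ge w_*\omega_j/2$, because $\omega_j=0$ when $w_j<w_*$. By (12), (13) and Cauchy–Schwarz,
$$\sum_j\omega_j|q(w_j)|\le\sqrt{24/400}<\tfrac14,\qquad\sum_j\omega_j\pi_j\lesssim K^3\log^{3/2}K.$$
Thus, for large $K$,
$$\int_{[w_*,1]}|q|\,d\omega\le\sum_j\omega_j\Big(|q(w_j)|+\frac{4\pi_j}J\Big)\le\frac12.$$
Let $\eta$ be given by Lemma 3.2, and put $p=1+\eta(q-1)$. Note that $|p|\ge1/2$ on $\Omega$.

**Step 4: each zero uses up encoder norm.** Set $M'=M+\eta uv^\top$. The matrix determinant lemma gives $\det(I+wM')=p(w)$. The Sherman–Morrison formula gives
$$R'(w):=(I+wM')^{-1}M'=R(w)+\frac{\eta\,u(w)v(w)^\top}{p(w)}.$$
The vertical stack of the matrices $J^{-1/2}R'(w_j)$ is therefore
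$$\mathbf R'=-\mathbf XC+\mathbf E,\qquad\|\mathbf E\|_F\le2K^{-3}.$$

Take an orthonormal Schur basis of $M'$ over $\mathbb C$. Each zero $\zeta_k$ of $p$, counted with multiplicity, corresponds to its own basis vector $s_k$, with diagonal entry $-1/\zeta_k$. All the matrices $R'(w_j)$ are triangular in this basis, and
$$s_k^*R'(w_j)s_k=\frac1{w_j-\zeta_k}.$$
Define
$$\kappa_k=\Big(\frac1J\sum_j|w_j-\zeta_k|^{-2}\Big)^{1/2},$$
and let $Y_k$ be the vertical stack over $j$ of the vectors $s_k/\big(\sqrt J\,\kappa_k(w_j-\zeta_k)\big)$. The $Y_k$ are orthonormal, and $Y_k^*\mathbf R's_k=\kappa_k$.

For any collection of at most $J$ zeros, Cauchy–Schwarz now gives
$$\sum_k\kappa_k\le\Big(\sum_k\|\mathbf X^*Y_k\|^2\Big)^{1/2}\Big(\sum_k\|Cs_k\|^2\Big)^{1/2}+\sqrt J\|\mathbf E\|_F\le\beta+1. \tag{14}$$

Consider a zero with $|\zeta_k|<1/3$, and write $\delta=\delta(\zeta_k)$. Since $\zeta_k\notin\Omega$, we have $1/J\le\delta\le2/3$. The interval $(|\zeta_k|,|\zeta_k|+\delta]$ contains at least $\delta J/2$ of the points $w_j$, each within $2\delta$ of $\zeta_k$. Hence
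$$\kappa_k\ge(8\delta)^{-1/2}\ge1/3.$$
If there were more than $J$ such zeros, (14) would give $J/3\le\beta+1$, contradicting (11). So (14) applies to all of them at once. Together with Lemma 3.2 and (11), this gives
$$K\log^{3/2}K\ \lesssim\sum_{|\zeta_k|<1/3}\kappa_k\ \le\ \beta+1\ \lesssim\ c_0K\log^{3/2}K+1.$$
This is false when $c_0$ is small enough and $K$ is large enough. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Take $K=L^{1/5}$. Since $\rho n/d=1/(\tau^2n)$, Theorem 2.1 supplies the hypothesis of Theorem 3.1 with probability at least $1/2$. Its constant $A$ is absolute and does not depend on $a$.

Take the corresponding $c_0$ and set $a=c_0\tau\log K$, which is at most $K^{-2}$. The symmetrized algorithm has excess risk above $a=(c_0/5)\,\tau\log L$ with probability at least $1/2$. The original algorithm therefore does so on some rotation of the hard instance. ∎

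### C.2 Proof of Theorem 4.2

Take $K=L^{1/5}$, $T=n$ and $D=I$, and let every example equal $F$. Symmetrize the optimizer. This is legitimate because the law of $Z$ is rotation invariant.

As in Step 1 of the proof of Theorem 2.1, each $\theta_t$ is a linear combination of the observed rows of $C_0G+\sigma Z$ and independent uniform unit vectors $z_1,\dots,z_t$. Let $\Phi$ have as columns the normalized rows $Z_r/\|Z_r\|$ and the vectors $z_t$. Let $C$ be $\operatorname{diag}(\sigma\|Z_r\|)^{-1}C_0$, padded with $n+1$ zero rows. Then $\Theta=B(CG+\Phi^\top)$ for some $B$. Only rows observed before $\theta_t$ enter $\theta_t$, so $(BC)_{ts}=0$ for $s\ge t$.

With probability at least $1/2$, Lemma A.1 holds and every $\|Z_r\|$ is at least $\sqrt d/2$. On this event $\|C\|_F\le2/(\tau\sqrt n)$. Apply Theorem 3.1 with $A=2$, and then fix a rotation. ∎

### C.3 Proof of Proposition 4.3

The construction combines the binary tree [16], anytime averaging [17], and a time-reversal argument in the style of [18].

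**The algorithm.** Let $N=\log_2T$. Give each dyadic interval $A\subseteq[T]$ weight $c_A=1/N$, except that $c_{[T]}=1$. Put $\Sigma_{ts}=\sum_{A\ni s,t}c_A$. Then $\Sigma\succ0$ and $\Sigma_{tt}=2$. Also $\Sigma\succeq\mathbf 1\mathbf 1^\top$, so $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le1$. Set
$$\eta=(T+T^2\tau^2N^3)^{-1/2},\qquad\sigma^2=\frac{32N^2\eta^2T^2}{\rho n^2}.$$
These choices give $\sigma^2d\le32/N$.

Draw independent $z_A\sim\mathcal N(0,\sigma^2c_AI)$ and $r_0\sim\mathcal N(0,I/d)$, and put $W_t=\sum_{A\ni t}z_A$. Use cohorts of equal size, and let $\bar g_s$ be the average gradient of cohort $s$ at $\theta_s$. Define
$$r_t=W_t-\eta\sum_{s<t}\Sigma_{ts}\bar g_s,\qquad\theta_t=\frac{r_0+\dots+r_t}{t+1}.$$
The output is $\theta_T$.

**Privacy.** Let $A^-$ be the left sibling of $A$, or the empty set if there is none. Let $k_A\le2$ be the total weight of the strict ancestors of $A$. Then
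$$r_t=\sum_{A\ni t}\Big(z_A-\eta k_A\sum_{s\in A^-}\bar g_s\Big).$$
Given the earlier releases, one example affects at most $N$ of the bracketed terms, each by at most $8\eta T/n$. Each has noise variance $\sigma^2/N$ and so costs at most $\rho/N$ in zCDP. Adaptive composition gives $\rho$-zCDP.

**Accuracy.** Let $F$ now denote the population loss, fix $u$ with $\|u\|\le1$, and condition on the data. Put $S=\sum_{t=0}^Tr_t$ and
$$W'_t=r_t-\eta\sum_{s\ge t}\Sigma_{ts}\bar g_s-u=W_t-\eta(\Sigma\bar g)_t-u.$$
Consider the maps
$$(r_0,W)\mapsto(r_0,r_{1:T})\mapsto(S,r_{1:T})\mapsto(S,W').$$
Each shifts blocks of coordinates in a triangular order, so each preserves Lebesgue measure. For the last map, this holds because $\theta_s$, and hence $\bar g_s$, is determined by $S$ and $r_{s+1},\dots,r_T$.

Since $\eta\le T^{-1/2}$ and $\sigma^2d\lesssim1$, we have $\mathbb E\|S\|^2\le\Lambda$ for some $\Lambda=O(T^3)$. Compare the law of $(S,W')$ with the product of $\mathcal N(0,\Lambda I/d)$ and the law of $W$. Nonnegativity of the KL divergence gives
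$$\mathbb E\big[\operatorname{tr}(W^\top\Sigma^{-1}W)-\operatorname{tr}(W'^\top\Sigma^{-1}W')\big]\le\sigma^2d\log\Lambda\lesssim1.$$
Expanding and using $\mathbb EW=0$, the left side equals
$$2\eta\,\mathbb E\sum_t\langle\bar g_t,r_t-u\rangle-2\eta^2\,\mathbb E\sum_t\|\bar g_t\|^2-\|u\|^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1.$$
Hence $\mathbb E\sum_t\langle\bar g_t,r_t-u\rangle\lesssim1/\eta$.

Now average over the data. Cohort $t$ is independent of $(\theta_t,r_t)$, so we may replace $\bar g_t$ by $\nabla F(\theta_t)$ in this bound. Since $r_t=\theta_t+t(\theta_t-\theta_{t-1})$, convexity gives
$$(t+1)F(\theta_t)-tF(\theta_{t-1})-F(u)\le\langle\nabla F(\theta_t),r_t-u\rangle.$$
Summing over $t$ and using $\mathbb EF(\theta_0)-F(u)\le4$, we obtain
$$\mathbb EF(\theta_T)-F(u)\lesssim\frac1{\eta T}\le T^{-1/2}+\tau N^{3/2}.\qquad∎$$

**Remark.** This last proof does not use smoothness. Applied to nonsmooth losses, it appears to conflict with [9, Theorem 1] in the case where a minibatch may contain different query points. None of our results relies on that theorem.
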